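\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UMIC}{\text{\rm U-MIC}}

\begin{document}
\title{A Short Proof That the Uniform MIC Detects Functional Associations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform maximal information coefficient (U-MIC) of Mousavi and Baraniuk scores a dataset by its normalized mutual information on equal-width grids. Their main result says that the score tends to 1 when one variable is a differentiable function of the other. In this paper, we prove this result by one application of Jensen's inequality to the sample, followed by bounded convergence. The proof needs only continuity of the function and allows any density for its output. Two examples show that the assumptions of bounded data and of a density, both used in the original proof, cannot simply be omitted.
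\end{abstract}

\section{Introduction}
Searching a large dataset for related variables calls for a score that recognizes a relationship whatever its shape. A basic requirement, which is one of R\'enyi's axioms \cite{renyi-dep}, is that a noiseless association $y=h(x)$ should receive the top score of 1.

The authors in \cite{mic} have introduced the maximal information coefficient (MIC), which maximizes a normalized mutual information over grids with freely placed lines. Its large-sample limit, and faster estimators of that limit, have been studied in \cite{mice,lj,micr}. All of these statistics optimize the position of the lines on at least one axis.

The authors in \cite{umic} have removed this optimization by using equally spaced lines, and have called the result the U-MIC. They show in \cite[Proposition III.1]{umic} that it still tends to 1 if $y=h(x)$ and $h$ has a finite derivative. This does not follow from the results on the MIC, because the U-MIC is a maximum over fewer grids. Their proof writes the mutual information as an entropy minus a conditional entropy and expands each as a Riemann sum, one with a density and the other with a conditional density. It is the only earlier proof of the statement known to us. (The later article \cite{uic} treats multidimensional variables; we have not had access to its proofs.) The entropy estimate is a case of R\'enyi's theorem on information dimension \cite{renyi-dim}, a notion on which the dependency measure of \cite{mid} is also built.

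In this paper, we give a proof that estimates neither entropy. We bound the mutual information of the sample directly by counting, for each point, the points with nearly the same $y$-value. These counts do not depend on where the grid lines fall, and their size can be read from the distribution function of $y$.

The ingredients have precedents. Our counting inequality is a sample version of the small-ball bounds on mutual information used in lossy compression (see \cite[Section II]{kostina}), and it is close to the distance-based Fano inequality of \cite{dw}. Passing from the masses of small balls to information dimension is a standard idea in dimension theory \cite{young}. Refining one axis while the other stays fixed is used for the MIC in \cite{mic,mice}. Our contribution is the short proof obtained by combining these ideas. It does not invoke any result of those papers.

Section \ref{sec:def} defines the U-MIC and lists the assumptions. Section \ref{sec:main} contains the proof, followed by two extensions. Section \ref{sec:ex} gives examples in which an assumption fails, and Section \ref{sec:con} concludes.

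\section{The Uniform-MIC (U-MIC)}\label{sec:def}

\subsection{U-MIC Definition and Properties}
Let $D=\{(x_i,y_i)\}_{i=1}^n$. Divide $[x_{\min},x_{\max}]$ into $\ell_x\ge2$ columns of equal width and $[y_{\min},y_{\max}]$ into $\ell_y\geq 2$ rows of equal height, with any convention at the endpoints. Let $P$ and $Q$ be the column and the row of a sample point chosen uniformly at random. With logarithms in base 2,
\begin{equation}
\UMIC(D)=\max_{\ell_x\ell_y<B(n)}\frac{I(P;Q)}{\log\min(\ell_x,\ell_y)}.
\end{equation}
The usual budget is $B(n)=n^{0.6}$, but we assume only that $B(n)\to\infty$. Since $I(P;Q)\le\log\min(\ell_x,\ell_y)$, the U-MIC is at most 1. It is unchanged by shifting or positively rescaling either axis.

\subsection{Assumptions}
The statement of \cite[Proposition III.1]{umic} mentions only that $y_i=h(x_i)$ and $|h'(x)|<\infty$. Read with no further assumption it is false, as a constant $h$ shows. Its setting is fixed by the preceding text and by its proof, and consists of the following conditions. Here $F$ is the cumulative distribution function (CDF) of the random variable $y$, and $F_n$ is the empirical CDF of $y_1,\ldots,y_n$.
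\begin{itemize}
\item \textit{(A1) The data lie in $[0,1]\times[0,1]$.} This is assumed in \cite{umic} just before the proposition. Any bounded rectangle reduces to it by rescaling.
\item \textit{(A2) $F_n\to F$ uniformly.} In \cite[(10)--(11)]{umic} the two functions are identified. For i.i.d.\ samples, (A2) holds almost surely by the Glivenko--Cantelli theorem.
\item \textit{(A3) $F$ is continuous, and $F'(y)$ exists and is finite with probability 1.} In \cite[(12)--(14)]{umic}, $F$ is taken to be differentiable, with Riemann integrable derivative. Our condition is weaker. By Lebesgue's differentiation theorem it holds whenever $y$ has a density, bounded or not.
\end{itemize}

\section{Functional Associations}\label{sec:main}

\subsection{Continuous Setting}
If the column of a point confines its $y$-value to a window holding a fraction $w$ of the data, then the column should reveal at least $\log(1/w)$ bits. The following lemma makes this precise for any dataset and any grid.

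\begin{lemma}\label{lem:count}
Suppose that $|y_i-y_j|\le\delta$ whenever points $i$ and $j$ share a row or a column. Let $w_i=\frac1n|\{j:|y_j-y_i|\le2\delta\}|$. Then
\begin{equation}
I(P;Q)\ge-\frac1n\sum_{i=1}^n\log w_i .
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:count}]
Fix a point $i$. Let $q_b$ be the fraction of all points that lie in row $b$, and let $r_b$ be the same fraction among the points in the column of $i$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\sum_{b:\,r_b>0}r_b\log\frac{r_b}{q_b}\ \ge\ -\log\sum_{b:\,r_b>0}q_b\ \ge\ -\log w_i .
\end{equation}
For the second step, let $j$ be a point in a row with $r_b>0$. Some point shares a row with $j$ and a column with $i$, so $|y_j-y_i|\le2\delta$. The average over $i$ of the left side of \eqref{eq:jensen} is $I(P;Q)$ by definition.
\end{proof}

A function with a finite derivative is continuous, so the next proposition contains \cite[Proposition III.1]{umic}.

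\begin{proposition}\label{pro:main}
Assume (A1)--(A3). If $y_i=h(x_i)$ and $h$ is continuous on $[0,1]$, then $\lim_{n\to\infty}\UMIC(D)=1$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{pro:main}]
Fix $\ell\ge2$. By uniform continuity, there is $k\ge\ell$ such that $|h(u)-h(v)|\le1/\ell$ whenever $|u-v|\le1/k$. By (A1), Lemma \ref{lem:count} applies with $\delta=1/\ell$ to the uniform grid with $k$ columns and $\ell$ rows. Put
\begin{equation*}
W_\ell(t)=F(t+2/\ell)-F(t-2/\ell)+1/\ell ,
\end{equation*}
a continuous function with values in $[1/\ell,\ell]$. For large $n$ we have $k\ell<B(n)$ and $\sup|F_n-F|\le1/(2\ell)$, so the grid is admissible and $w_i\le W_\ell(y_i)$ for all $i$. Hence
\begin{equation}\label{eq:main}
\begin{aligned}
\UMIC(D)\ge\frac{I(P;Q)}{\log\ell}&\ge\frac1n\sum_{i=1}^n\frac{-\log W_\ell(y_i)}{\log\ell}\\
&\xrightarrow[n\to\infty]{}\ \E\left[\frac{-\log W_\ell(y)}{\log\ell}\right],
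\end{aligned}
\end{equation}
since under (A2) the sample average of a bounded continuous function converges to its expectation.

Now let $\ell\to\infty$. By (A3), with probability 1 we have $\ell\,W_\ell(y)\to4F'(y)+1\in[1,\infty)$. The ratio inside the expectation therefore tends to 1. It lies in $[-1,1]$, so its expectation tends to 1 as well. Since $\UMIC(D)\le1$, the proof is complete.
\end{proof}

For i.i.d.\ samples this gives almost sure convergence. Deterministic designs satisfying (A2) are covered too.

For comparison, the argument in \cite[(10)--(20)]{umic} shows separately that $H(Q)/\log\ell_y\to1$ and $H(Q|P)/\log\ell_y\to0$. The second part needs a repair, because the sum declared to vanish in \cite[(19)]{umic} is a total conditional probability and equals 1. When $|h'|\le c$, one can use $H(Q|P)\le\log(c+2)$ on a square grid instead. Even after this shortcut, that route requires a bound on $h'$, the asymptotics of $H(Q)$, and a passage from probabilities on a fixed grid to frequencies on a grid that moves with the sample. In the proof above, $h'$ never appears, no cell probability has to converge, and the limit in $\ell$ comes from the definition of $F'$.

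\subsection{Measurable and Unbounded Settings}
This subsection is not needed for the main result. It shows that the same argument reaches beyond the setting of \cite{umic}.

Give each sample point a label $E\in\{0,1\}$. The chain rule gives $I(P;Q)+I(P;E|Q)=I(P;E)+I(P;Q|E)$. Both $I(P;E|Q)$ and $I(P;E)$ lie in $[0,H(E)]$, so
\begin{equation}\label{eq:label}
|I(P;Q)-I(P;Q|E)|\le H(E)\le1 .
\end{equation}
This lets us set aside the points near which $h$ behaves badly.

\begin{corollary}\label{cor:borel}
Let $x,x_1,x_2,\ldots$ be i.i.d.\ in $[0,1]$, let $h:[0,1]\to[0,1]$ be Borel-measurable, and let $y_i=h(x_i)$. If $y=h(x)$ has a density, then $\UMIC(D)\to1$ almost surely.
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:borel}]
Fix $0<\epsilon<1$. By Lusin's theorem, there is a compact set $K$ with $\theta=\PP(x\in K)>1-\epsilon$ such that $h|_K$ is continuous, hence uniformly continuous. Set $E=1$ for the points with $x_i\in K$. Almost surely their proportion tends to $\theta$, and they satisfy (A2) and (A3) for the law of $y$ given $x\in K$, which has a density.

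Given $\ell$, choose $k\ge \ell$ as before, now for $h|_K$, and take the uniform grid of the whole dataset. Lemma \ref{lem:count} applies on this grid to the points with $E=1$. As in \eqref{eq:main}, we get $\liminf_n I(P;Q|E=1)/\log\ell\ge\gamma_\ell$ for constants $\gamma_\ell\to1$. By \eqref{eq:label},
\begin{equation*}
\liminf_{n\to\infty}\UMIC(D)\ge\theta\gamma_\ell-1/\log\ell .
\end{equation*}
Let $\ell\to\infty$, and then let $\epsilon\to0$ along a sequence.
\end{proof}

Unbounded data, such as Gaussian samples, can be handled by letting the grid grow with $n$.

\begin{corollary}\label{cor:tails}
Let $x,x_1,x_2,\ldots$ be i.i.d.\ real variables with all moments finite. Let $y_i=h(x_i)$, where $h$ is differentiable on $\mathbb R$ and $|h'|$ is bounded by a polynomial. If $y=h(x)$ has a density and $B(n)\ge n^\alpha$ for some $0<\alpha<1$, then $\UMIC(D)\to1$ almost surely.
\end{corollary}
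\begin{proof}[Proof of Corollary \ref{cor:tails}]
Use $\ell=\lfloor n^{\alpha/3}\rfloor$ rows and columns. Fix $0<\epsilon<1$ and put $\delta=\ell^{\epsilon-1}$. By Markov's inequality and the Borel--Cantelli lemma, $\max_{i\le n}|x_i|\le n^{o(1)}$ almost surely. By the mean value theorem, $y$-values in a common row or column then differ by at most $n^{o(1)}/\ell$, which is eventually below $\delta$.

The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} states that $\PP(\sup|F_n-F|>s)\le2e^{-2ns^2}$ for $s>0$. So almost surely $\sup|F_n-F|\le\delta/2$ for large $n$, and then $w_i\le(M(y_i)+1)\delta$, where
\begin{equation*}
M(t)=\sup_{r>0}\frac{F(t+2r)-F(t-2r)}{r}.
\end{equation*}
In Lemma \ref{lem:count}, use this bound when $M(y_i)\le C$ and use $w_i\le1$ otherwise. The strong law of large numbers gives
\begin{equation*}
\liminf_{n\to\infty}\UMIC(D)\ge(1-\epsilon)\,\PP(M(y)\le C).
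\end{equation*}
Since $M$ is finite wherever $F$ has a finite derivative, the claim follows on letting $C\to\infty$ and $\epsilon\to0$ along sequences.
\end{proof}

\section{Examples}\label{sec:ex}
In this section, we show that neither (A3) nor (A1) can simply be deleted from Proposition \ref{pro:main}, even for i.i.d.\ samples and a non-constant $h$ with bounded derivative. Suppose that a fraction $\theta$ of the points has label $E=1$ and that all the others lie in one row. Then $I(P;Q|E=0)=0$, and \eqref{eq:label} gives
\begin{equation}\label{eq:upper}
\frac{I(P;Q)}{\log\min(\ell_x,\ell_y)}\le\theta+H_2(\theta),
\end{equation}
where $H_2$ is the binary entropy function.

First, let $x\sim U[0,1]$ and $h(x)=(\max(0,x-0.99))^2$, so that only (A3) fails. In every grid, the points with $x_i\le0.99$ lie in one row. By \eqref{eq:upper}, almost surely
\begin{equation*}
\limsup_{n\to\infty}\UMIC(D)\le0.01+H_2(0.01)<0.1 .
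\end{equation*}

Second, let $h(x)=x$, $\PP(x>t)=1/t$ for $t\ge1$, and $B(n)=n^{0.6}$, so that only (A1) fails. Since $\PP(y_{\max}\le n^{0.9})\le e^{-n^{0.1}}$, almost surely $y_{\max}>n^{0.9}$ for large $n$. The bottom row of every admissible grid then reaches at least to $y_{\max}/\ell_y>n^{0.3}$. The fraction of points above $n^{0.3}$ tends to 0, so \eqref{eq:upper} gives $\UMIC(D)\to0$ almost surely.

\section{Conclusion}\label{sec:con}
We have shown that the convergence of the U-MIC to 1 on functional associations follows from one counting inequality for the sample. The proof works under weaker assumptions than the original one and applies directly to the data-dependent grid. It also extends to bounded Borel-measurable functions, and to light-tailed unbounded data when the derivative grows at most polynomially.

\begin{thebibliography}{99}
\bibitem{renyi-dep} A. R\'enyi, ``On measures of dependence,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~10, pp.~441--451, 1959.

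\bibitem{mic} D. N. Reshef \emph{et al.}, ``Detecting novel associations in large data sets,'' \emph{Science}, vol.~334, pp.~1518--1524, 2011.

\bibitem{mice} Y. A. Reshef, D. N. Reshef, H. K. Finucane, P. C. Sabeti, and M. Mitzenmacher, ``Measuring dependence powerfully and equitably,'' \emph{J. Mach. Learn. Res.}, vol.~17, pp.~1--63, 2016.

\bibitem{lj} J. Lazarsfeld and A. Johnson, ``Consistency of the maximal information coefficient estimator,'' arXiv:2107.03836, 2021.

\bibitem{micr} J. Lazarsfeld, A. Johnson, and E. Adeniran, ``Differentially private maximal information coefficients,'' in \emph{Proc. ICML}, PMLR 162, 2022.

\bibitem{umic} A. Mousavi and R. G. Baraniuk, ``An information-theoretic measure of dependency among variables in large datasets,'' arXiv:1508.04073, 2015.

\bibitem{uic} A. Mousavi and R. G. Baraniuk, ``Uniform partitioning of data grid for association detection,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, published online 2020.

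\bibitem{renyi-dim} A. R\'enyi, ``On the dimension and entropy of probability distributions,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~10, pp.~193--215, 1959.

\bibitem{mid} M. Sugiyama and K. M. Borgwardt, ``Measuring statistical dependence via the mutual information dimension,'' in \emph{Proc. IJCAI}, 2013.

\bibitem{kostina} V. Kostina, ``Single-shot lossy compression: mutual information bounds,'' arXiv:2602.07280, 2026.

\bibitem{dw} J. C. Duchi and M. J. Wainwright, ``Distance-based and continuum Fano inequalities with applications to statistical estimation,'' arXiv:1311.2669, 2013.

\bibitem{young} L.-S. Young, ``Dimension, entropy and Lyapunov exponents,'' \emph{Ergodic Theory Dynam. Systems}, vol.~2, pp.~109--124, 1982.

\bibitem{massart} P. Massart, ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol.~18, pp.~1269--1283, 1990.
\end{thebibliography}
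\end{document}
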